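# Secret Sum Computation with Unknown Wiretapped Edges

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the computation of the sum of i.i.d. Gaussian sources over an acyclic network, where the sum must be hidden from an eavesdropper whose location is unknown. As in the model of Li and Li, who treated a known wiretap set, edges have unlimited capacity and no node has local randomness. A linear scheme can resist a family of wiretap sets only by resisting their union. We show that for nonlinear schemes, the unknown location can cost nothing. Suppose that no vulnerable edge leaves a node that sees exactly one source through protected edges. Then one deterministic scheme computes the sum almost surely and attains, for all sets of vulnerable edges at once, exactly the least leakage possible for each set alone. In particular, it is perfectly secret against every such set satisfying the weak connectivity condition of Li and Li. This yields a necessary and sufficient condition for arbitrary wiretap families, on a class of networks that includes all two-tier sensor networks. On unrestricted networks perfect secrecy can fail, but one scheme makes the leakage arbitrarily small for all sets satisfying the connectivity condition.

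**Index Terms.** Secret sum computation, secure network coding, wiretap sets, ancillary statistics, derandomization.

## I. Introduction

In secure network coding, introduced by Cai and Yeung [1], an eavesdropper observes one member of a given family of edge sets, and the code must work without knowing which one. Networks in which only some edges are vulnerable were considered by Cui, Ho and Kliewer [2]. For function computation over finite fields, the unknown wiretap set has been studied with secrecy of the sources [3], of the target function [4], and of more general functions [5], [6].

Li and Li [7] introduced *secret sum computation* for real signals. The destination must recover the sum $Z$ of $m$ i.i.d. Gaussian sources, and the wiretapped signals must be independent of $Z$. There are no capacity constraints and no local randomness. For a single known wiretap set, they conjectured that a weak connectivity condition is necessary and sufficient. They proved necessity, and gave linear schemes for at most two wiretapped edges. We call a set satisfying their condition *admissible*.

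This paper addresses their model with an unknown wiretap set. If each of several sets can be resisted by a scheme designed for it, can one scheme resist all of them?

Let $C_W$ be the set of sources that stay weakly connected to the destination, in the sense of [7], when $W$ is wiretapped. Every scheme leaks at least
$$L(W)=\frac12\log\frac{m}{|C_W|}$$
nats about $Z$ to $W$ (Theorem 1). Call a node *lone* if exactly one source reaches it through protected edges, and a *gateway* if at least two do. We prove the following.

- If no vulnerable edge leaves a lone node, then a single scheme leaks **exactly** $L(W)$ to every set $W$ of vulnerable edges. It is therefore perfectly secret against all admissible sets of vulnerable edges, whatever their number and size. This is our main result (Theorem 3).
- If no vulnerable edge leaves a lone node *downstream of a gateway*, then we determine exactly which wiretap families admit a perfectly secret scheme (Theorem 4).
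- On every network and for every $\epsilon>0$, a single scheme leaks at most $L(W)+\epsilon$ to every edge set $W$ with $|C_W|\ge2$ (Theorem 2).

Examples show that none of these three restrictions can simply be dropped. We do not characterize perfect secrecy on the networks outside Theorem 4. Our schemes are nonlinear and use the unlimited precision that the model allows. We make no claim about rates or noisy edges.

### A. Secrecy without Local Randomness

When nodes can toss coins, weak connectivity is known to govern private message transmission. See Franklin and Yung [8], Jain [9], Renault, Renou and Tomala [10], and, for undirected networks, Ando *et al.* [11]. Our Lemma 1 adapts the key relaying idea of this literature, combined with the sharing method of Ito, Saito and Nishizeki [12].

The difficulty here is that the coins must come from the data. No nonconstant function of one Gaussian source is independent of $Z$. Hence two nodes with one source in common have no exactly secret common key, although weak connectivity may pass through that source. Our main technical step shows that two gateways can nevertheless compute, without communicating, infinitely many *correlated* key bits that are exactly secret.

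### B. Ancillary Statistics

A statistic is independent of $Z$ if and only if it is ancillary when the sources are $N(\theta,1)$, that is, its law does not depend on $\theta$. Basu [13] observed that ancillary statistics need not be jointly ancillary. We need prescribed collections of signals to be ancillary while all signals together determine the sample, and each node sees only part of that sample.

The elimination of randomization goes back to Dvoretzky, Wald and Wolfowitz [14] for finitely many distributions. Linnik [15] treats it for similar tests. Our refinement step is related to the perturbation in Lindenstrauss's proof of Lyapunov's theorem [16]. Here a continuum of joint distributions must be preserved across nodes with overlapping observations. We achieve this by working with trigonometric polynomials until a final passage to the limit.

### C. Other Related Works

Tyagi, Narayan and Gupta [17] studied when a function of discrete sources can be computed by public discussion that asymptotically hides its value. Secrecy of a finite field sum without randomness appears in [4], [7] and [18]. There, uniform summands mask one another exactly, which Gaussian summands do not.

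Section II gives two examples and Section III states the model. Section IV treats small leakage on arbitrary networks. Section V proves the results on perfect secrecy. The converse is proved in the Appendix.

## II. Motivating Example

```
   1       2       3
    \     / \     /
     \   /   \   /
       u       u'
        :     :
         :   :
           d
```
*Figure 1: All edges point downward. One of the two dotted edges is wiretapped.*

In Figure 1, node $u$ sees $X_1,X_2$ and node $u'$ sees $X_2,X_3$. If $(u,d)$ is known to be the wiretapped edge, then $u$ can send $X_1-X_2$ and $u'$ can send $2X_2+X_3$. The other case is symmetric.

If the wiretapped edge is unknown, no linear scheme works. Both signals would be uncorrelated with $Z$, and hence jointly independent of $Z$.

A natural remedy is to use a distant binary digit of $X_2$ as a one-time pad. Node $u$ encrypts a bit with this digit, and $u'$ sends the digit itself. This is nearly secret, but never exactly so. Indeed, if $Y$ is a function of a single source $X_s$ and $\varphi$ is bounded, then
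$$\mathbf E[\varphi(Y)e^{\mathrm i\tau Z}]=\mathbf E[\varphi(Y)e^{\mathrm i\tau X_s}]\,e^{-(m-1)\tau^2/2}.$$
Thus $Y\perp Z$ implies $Y\perp X_s$, and so
$$Y\text{ is a function of }X_s\text{ and }Y\perp Z\quad\Longrightarrow\quad Y\text{ is a.s. constant}.\tag{1}$$
Despite this, Theorem 3 provides functions $A(X_1,X_2)$ and $A'(X_2,X_3)$, each exactly independent of $Z$, which together determine all three sources almost surely.

For contrast, consider the *parallel network*. It has two sources, each joined to $d$ by two parallel edges, and any one edge may be wiretapped. A known wiretapped edge can simply be avoided. If the edge is unknown, then (1) forces all four signals to be constant. Perfect secrecy is therefore impossible, although Theorem 2 makes the leakage arbitrarily small.

## III. Problem Formulation

A *network* is a finite directed acyclic graph $(V,E)$, possibly with parallel edges. It has a set $S$ of $m\ge2$ source nodes without incoming edges, and a destination $d\notin S$ that is reachable from every node. Source $s$ observes $X_s\sim N(0,1)$, independently across $s$. For $C\subseteq S$, write $X_C=(X_s)_{s\in C}$ and $Z_C=\sum_{s\in C}X_s$, and let $Z=Z_S$.

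In a *scheme*, each edge $e$ carries a real signal $Y_e$ that is a Borel function of the observations of its tail. A non-source node without inputs sends constants. The destination must output $Z$ with probability one. Countably many bits and real numbers can be packed into one real number by a Borel injection, so we let edges carry such sequences.

A *wiretap family* is a nonempty family $\mathcal W$ of subsets of $E$. The edges in $\tilde E=\bigcup_{W\in\mathcal W}W$ are *vulnerable*, and the others are *protected*. Write $Y_W=(Y_e)_{e\in W}$. The *leakage* to $W$ is $I(Y_W;Z)$. A scheme is *secret against* $\mathcal W$ if $Y_W\perp Z$ for every $W\in\mathcal W$.

Paths are directed and may have length zero. Let $S_W(v)$ be the set of sources that have a path to $v$ avoiding $W$. Define $C_W$ as the smallest subset of $S$ such that

- $S_W(d)\subseteq C_W$, and
- every $S_W(v)$ is either contained in $C_W$ or disjoint from it.

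We call $W$ *admissible* if $C_W=S$. Put $L(W)=\frac12\log(m/|C_W|)$, with $L(W)=\infty$ if $C_W=\emptyset$.

Admissibility is the condition of [7]. There, one deletes $W$ and all edges $(u,v)$ with $S_W(u)=\emptyset$. In the remaining graph, each $v$ is connected to every member of $S_W(v)$, and each edge $(u,v)$ satisfies $\emptyset\ne S_W(u)\subseteq S_W(v)$. Hence $C_W$ is the set of sources in the weak component of $d$.

Finally, let $S(v)=S_{\tilde E}(v)$. Node $v$ is *lone* if $|S(v)|=1$, and is a *gateway* if $|S(v)|\ge2$. Every source is lone. A node with $S(v)=\emptyset$ is neither.

## IV. Arbitrarily Small Leakage

We begin with a quantitative form of the converse in [7]. Its proof is in the Appendix.

**Theorem 1 (Converse).** *For every network, every scheme and every $W\subseteq E$, we have $I(Y_W;Z)\ge L(W)$.*

In a linear scheme, even one with vector signals, all variables are jointly Gaussian. Secrecy against $\mathcal W$ then implies $Y_{\tilde E}\perp Z$. So a linear scheme can be secret only if the whole union $\tilde E$ is admissible. Nonlinear schemes behave differently.

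**Theorem 2 (Arbitrary networks).** *For every network and every $\epsilon>0$, there is a scheme such that*
$$I(Y_W;Z)\le L(W)+\epsilon\qquad\text{for all }W\subseteq E\text{ with }|C_W|\ge2.$$
*In particular, the largest leakage over a family $\mathcal W$ can be made arbitrarily small if and only if every member of $\mathcal W$ is admissible.*

We first explain how to send one bit when ideal randomness is available. All bits take values in $\{\pm1\}$.

Fix a set $U\subseteq V$ of *parties*, with $d\in U$, and declare some pairs of distinct parties to be *keyed*. A *coin* is a bit held by one party. A *key pair* consists of two bits $\kappa,\kappa'$, one held by each member of a keyed pair. A list of coins and key pairs has the *ideal distribution* if its entries are independent, every bit is uniform, and $\mathbf E[\kappa\kappa']=1/8$ for each key pair.

For $W\subseteq E$, form an undirected graph $H_W$ on $U$. Two parties are adjacent if they are keyed, or if both have paths avoiding $W$ to a common node. Let $U_W$ be the component of $d$ in $H_W$.

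**Lemma 1 (Sending one bit).** *For each party $u_0$ there is a protocol that takes a bit $M$ held by $u_0$, uses a fixed finite list $K$ of coins and key pairs, sends finitely many bits, and has the following properties.*

*(a) The destination obtains $R=M\prod\kappa\kappa'$, where the product runs over the key pairs in $K$.*

*(b) For every $W\subseteq E$ there is a summary $\Phi_W$, which is a function of those bits of $(M,K)$ that are held in $U_W$. The signals on $W$ are determined by $\Phi_W$ and the bits held outside $U_W$. If $K$ has the ideal distribution, then $\Phi_W$ has the same law for the inputs $M=1$ and $M=-1$.*

*Proof.* There is nothing to do if $u_0=d$. Otherwise let $\mathcal A=\{W:u_0\in U_W\}$, which contains $\emptyset$. The sender splits $M=\prod_{W\in\mathcal A}M^W$ into shares, all but one of which are coins. Each share is sent by a separate subprotocol. To *announce* a bit means to route it to $d$ along any path.

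For the share $M^W$, choose a path $u_0,u_1,\ldots,u_k=d$ in $H_W$. For $1\le j\le k$, parties $u_{j-1}$ and $u_j$ hold fresh *link bits* $\kappa_j$ and $\kappa'_j$, respectively.

- If the two parties are keyed, these bits form a key pair.
- Otherwise they are two coins. They are routed, avoiding $W$, to a common node, which announces $\kappa_j\kappa'_j$.

Put $\kappa'_0=M^W$. For $0\le j<k$, party $u_j$ announces $\kappa'_j\kappa_{j+1}$. All of this can be carried out in topological order.

The destination holds $\kappa'_k$. The product of this bit and all the announcements is $M^W$ times the product of $\kappa_j\kappa'_j$ over the keyed links. Multiplying over $W\in\mathcal A$ gives (a).

For (b), if $W\notin\mathcal A$, let $\Phi_W$ consist of all bits of $K$ held in $U_W$. If $W\in\mathcal A$, let $\Phi_W$ consist of

- the announcements in the subprotocol for $M^W$,
- all shares other than $M^W$, and
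- the link bits of the other subprotocols that are held in $U_W$.

The subprotocol for $M^W$ uses only bits held in $U_W$, and sends only announcements through $W$. This gives the two required functional dependences.

Now fix $M$ and let $K$ be ideal. The shares other than $M^W$ are independent and uniform. Condition on all shares and on the link bits of the other subprotocols. Then $\kappa_1,\ldots,\kappa_k$ are independent uniform bits, and are independent of the products $\eta_j=\kappa_j\kappa'_j$. Hence the vector
$$(M^W\kappa_1,\ \eta_1\kappa_1\kappa_2,\ \ldots,\ \eta_{k-1}\kappa_{k-1}\kappa_k)$$
is uniform and independent of $(\eta_j)_j$. The remaining announcements are among the $\eta_j$. Thus the law of $\Phi_W$ does not depend on $M$. ∎

Both of our schemes run this protocol in rounds $n=1,2,\ldots$, with message bits $M_n$ and lists $K_n$. No round uses the communication of another, so all rounds take place in one use of the network. For a fixed $W$, let $\Phi_n$ be the summary of round $n$, and let $\Phi=(\Phi_n)_{n\ge1}$.

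Write $C=C_W$ and $\bar C=S\setminus C$. If $C\neq\emptyset$, then every scheme satisfies
$$I(Y_W;Z)\le I(X_{\bar C};Z)+I(Y_W;Z\mid X_{\bar C})=L(W)+I(Y_W;Z_C\mid X_{\bar C}).\tag{2}$$

We may give the destination auxiliary randomness independent of the sources. It has no outgoing edges, so this affects no signal $Y_e$. If decoding succeeds almost surely, then Fubini's theorem lets us fix the auxiliary randomness afterwards.

*Proof of Theorem 2.* Take $U=S\cup\{d\}$ with no keyed pairs. Then $U_W\cap S=C_W$, and every message bit arrives without error. Each source sends all the bits of its value under a Borel injection $\mathbb R\to\{\pm1\}^{\mathbb N}$. The destination therefore recovers $Z$.

The coins of $d$ are auxiliary random bits. Each coin of a source $s$ will have the form $r_j(X_s)$, where $r_j(x)=(-1)^{\lfloor2^jx\rfloor}$. For every $f\in L^1(\mathbb R)$, approximation by step functions gives $\int r_jf\to0$. Hence, if $X_s$ has a conditional density given a random variable $A$, then $\mathbf E[r_j(X_s)\mid A]\to0$ almost surely, and
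$$H(r_j(X_s)\mid A)\to\log2\qquad(j\to\infty).$$

If $s\in C$ and $|C|\ge2$, then $X_s$ has a conditional density given $Z_C$. It still has one after conditioning on finitely many further bits. Order all bits round by round, with the message first in each round. If the $\ell$-th coin belongs to a source $s$, choose its index $j$ so large that
$$H\big(r_j(X_s)\mid Z_{C_W},\text{ all earlier bits}\big)\ge\log2-\epsilon2^{-\ell}$$
for each of the finitely many $W$ with $s\in C_W$ and $|C_W|\ge2$.

Fix $W$ with $|C|\ge2$. Let $A_n$ consist of $Z_C$, $M_n$ and the bits of all earlier rounds. Consider the coins of round $n$ held in $U_W$. By the chain rule, their conditional law given $A_n$ has mean relative entropy at most $\epsilon_n$ from the uniform law, where $\sum_n\epsilon_n\le\epsilon$.

By Lemma 1(b) and data processing, the conditional law of $\Phi_n$ given $A_n$ has mean relative entropy at most $\epsilon_n$ from a fixed law. So $I(\Phi_n;A_n)\le\epsilon_n$. Since $\Phi_1,\ldots,\Phi_{n-1}$ and $Z_C$ are functions of $A_n$,
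$$I(\Phi;Z_C)=\sum_nI(\Phi_n;Z_C\mid\Phi_1,\ldots,\Phi_{n-1})\le\epsilon.$$
Finally, $Y_W$ is a function of $(\Phi,X_{\bar C})$, and $(\Phi,Z_C)$ is independent of $X_{\bar C}$. The last term of (2) is thus at most $\epsilon$. The final assertion follows from this bound and Theorem 1. ∎

The restriction $|C_W|\ge2$ is needed. In the parallel network, let $W$ consist of both edges of source 2 and one edge $e$ of source 1. The two edges of source 2 must determine $X_2$, so the leakage is $L(W)+I(Y_e;X_1)$. If this is finite for both choices of $e$, then both signals of source 1 are discrete. They then cannot determine $X_1$.

## V. Perfect Secrecy

**Theorem 3 (Exact universal scheme).** *Suppose that no vulnerable edge leaves a lone node. Then there is a scheme such that*
$$I(Y_W;Z)=L(W)\qquad\text{for every }W\subseteq\tilde E.$$
*In particular, $Y_W\perp Z$ for every admissible $W\subseteq\tilde E$. The scheme depends on the wiretap family only through $\tilde E$, and the destination recovers all the sources almost surely.*

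*Sketch of the proof.* The parties will be the gateways. Two gateways sharing $X_s$ could produce a key pair by tossing bits with conditional mean $\frac12\cos(NX_s)$, for a large $N$. This leaks a little. Each gateway cancels the leak by a small correction that involves a second source $X_t$.

The difference $X_s-X_t$ is unchanged by a common shift of the sources. For this reason, exact cancellation against finitely many trigonometric polynomials, under all shifts, reduces to a finite linear system (Lemma 2).

The gateways cannot actually toss bits. We therefore push each conditional mean towards $\pm1$ in infinitely many steps, none of which changes the joint law of the bits created so far (Lemma 3). These steps are interleaved with the creation of new bits, so that each stage involves only trigonometric polynomials. In the limit, every bit is a deterministic function of the sources. ∎

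For the full proof, let $\mathcal M$ be the set of vectors $\mu\in\mathbb R^S$ that are constant on $S(u)$ for every gateway $u$. Write $\mathbf P_\mu$ and $\mathbf E_\mu$ for probability and expectation under $X\sim N(\mu,I)$. The true distribution is $\mathbf P_0$.

A *trigonometric polynomial* is a finite linear combination of the functions $\chi_\omega(x)=e^{\mathrm i\omega\cdot x}$, with arbitrary frequencies $\omega\in\mathbb R^S$. A *$u$-bias* is a trigonometric polynomial with values in $[-1,1]$ that depends only on $x_{S(u)}$.

**Lemma 2 (Exactly secret correlation).** *Let $u,u'$ be gateways, possibly equal, with $S(u)\cap S(u')\ne\emptyset$. Let $\mathcal G$ be a finite set of trigonometric polynomials. There are a $u$-bias $g$ and a $u'$-bias $g'$ such that, for all $G\in\mathcal G$ and $\mu\in\mathcal M$,*
$$\mathbf E_\mu[gG]=\mathbf E_\mu[g'G]=0,\qquad\mathbf E_\mu[gg'G]=\tfrac18\mathbf E_\mu[G].$$

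*Proof.* For a bounded Borel function $\alpha$ on $\mathbb R$, put $\hat\alpha(\nu)=\mathbf E[\alpha(\Delta)e^{\mathrm i\nu\Delta}]$, where $\Delta\sim N(0,2)$. The constant function $1$ has transform $e^{-\nu^2}$.

**Claim 1.** *Let $J,F\subset\mathbb R$ be finite. For all large $N$ there is a function*
$$\alpha(\delta)=1+\sum_{\lambda\in NJ+F}c_\lambda e^{-\mathrm i\lambda\delta},\qquad\sum_\lambda|c_\lambda|\le1,$$
*such that $\hat\alpha=0$ on $N(J\setminus\{0\})+F$ and, if $0\in J$, also $\hat\alpha(\nu)=e^{-\nu^2}$ for $\nu\in F$.*

To see this, note that $\hat\alpha(\nu)=e^{-\nu^2}+\sum_\lambda c_\lambda e^{-(\nu-\lambda)^2}$. The requirements form a square linear system indexed by $J\times F$. Its right-hand side at $(j,f)$ is $-e^{-(Nj+f)^2}$ if $j\ne0$, and is $0$ otherwise. It therefore tends to zero as $N\to\infty$.

The matrix tends to a block diagonal matrix with blocks $(e^{-(f-f')^2})_{f,f'\in F}$. Each block is the Gram matrix of the linearly independent random variables $e^{\mathrm if\Delta}$, and hence is invertible. So the solution exists for large $N$ and tends to zero. This proves the claim.

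Choose $s\in S(u)\cap S(u')$, $t\in S(u)\setminus\{s\}$ and $t'\in S(u')\setminus\{s\}$. We allow $t=t'$. Every $\mu\in\mathcal M$ has $\mu_s=\mu_t=\mu_{t'}$.

For $\xi\in\mathbb R^S$, let $\nu(\xi)=(\xi_s-\xi_t)/2$. Obtain $\xi^\circ$ from $\xi$ by replacing coordinates $s$ and $t$ by their average. Then $\xi\cdot X=\xi^\circ\cdot X+\nu(\xi)(X_s-X_t)$, and $X_s-X_t\sim N(0,2)$ is independent of $\xi^\circ\cdot X$. Therefore
$$\mathbf E_\mu[\alpha(X_s-X_t)\chi_\xi]=\hat\alpha(\nu(\xi))\,\mathbf E_\mu[\chi_{\xi^\circ}].\tag{3}$$
The analogous identity holds with $t'$ in place of $t$.

Let $\Omega=-\Omega$ be a finite set containing $0$ and all frequencies occurring in $\mathcal G$. Put
$$F'=\{(\omega_v-\omega_w)/2:\omega\in\Omega,\ v,w\in S\},\qquad F=F'+(F'\cup\tfrac12F').$$
The set $F'$ is symmetric and contains $0$, so $F'\subseteq F$. Apply Claim 1 twice with the same large $N$. Obtain $\alpha'$ from $(\{\frac12\},F')$, and obtain $\alpha$ from $(\{0,\frac14,\frac12,\frac34,1\},F)$. Define
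$$a(x)=e^{\mathrm iNx_s}\alpha(x_s-x_t),\qquad a'(x)=e^{\mathrm iNx_s}\alpha'(x_s-x_{t'}).$$
Both functions have modulus at most $2$.

Fix $\omega\in\Omega$. Identity (3) for $t'$ gives $\mathbf E_\mu[a'\chi_\omega]=0$, because $\hat\alpha'$ vanishes on $N/2+F'$.

Write $\mathbf 1_s$ for the unit vector at $s$. The function $a'$ has the frequency $N\mathbf 1_s$ with coefficient $1$. Its other frequencies are among
$$\zeta_f=(N/2-f)\mathbf 1_s+(N/2+f)\mathbf 1_{t'},\qquad f\in F'.$$
To evaluate $\mathbf E_\mu[a\chi_\eta\chi_\omega]$, apply (3) with $\xi=N\mathbf 1_s+\eta+\omega$. The cases we need are as follows.

| $\eta$ | set containing $\nu(\xi)$ |
|---|---|
| $0$ | $N/2+F$ |
| $N\mathbf 1_s$ | $N+F$ |
| $\zeta_f$, when $t'\ne t$ | $3N/4+F$ |
| $-\zeta_f$, when $t'\ne t$ | $N/4+F$ |
| $\pm\zeta_f$, when $t'=t$ | $N/2+F$ |
| $-N\mathbf 1_s$ | $F$ |

The expectation is zero in every row except the last. In the last row $\xi=\omega$, and $\hat\alpha$ agrees at $\nu(\omega)$ with the transform of $1$. The expectation is then $\mathbf E_\mu[\chi_\omega]$. Consequently,
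$$\mathbf E_\mu[a\chi_\omega]=\mathbf E_\mu[a'\chi_\omega]=\mathbf E_\mu[aa'\chi_\omega]=0,\qquad\mathbf E_\mu[a\overline{a'}\chi_\omega]=\mathbf E_\mu[\chi_\omega].$$
Since $\Omega=-\Omega$, these identities also hold with $a,a'$ replaced by their conjugates.

Take $g=\frac12\operatorname{Re}a$ and $g'=\frac12\operatorname{Re}a'$. The lemma follows by linearity and the expansion
$$gg'=\tfrac1{16}\big(aa'+\overline{aa'}+a\overline{a'}+\overline aa'\big).\qquad∎$$

Next we turn biases into deterministic bits. Fix a finite set $\mathcal B$ of real trigonometric polynomials that contains $0$ and $1$. A *request* asks for one of two things:

- one bit at a gateway $u$, with a specified $u$-bias $b\in\mathcal B$;
- a pair of bits, one at each of two gateways that have a source in common.

**Lemma 3 (Deterministic bits).** *Given any infinite sequence of requests, each bit requested at a gateway $u$ can be realized as a $\{\pm1\}$-valued Borel function of $X_{S(u)}$, so that the following holds. Let $\mu\in\mathcal M$ and $h\in\mathcal B$. For a given request, let $T$ be any product, possibly empty, of bits from earlier requests. If the request is for one bit $B$ with bias $b$, then*
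$$\mathbf E_\mu[BhT]=\mathbf E_\mu[bhT].\tag{4}$$
*If it is for a pair $B,B'$, then*
$$\mathbf E_\mu[BhT]=\mathbf E_\mu[B'hT]=0,\qquad\mathbf E_\mu[BB'hT]=\tfrac18\mathbf E_\mu[hT].\tag{5}$$

*Proof.* Let $\mathcal H=\{bh:b,h\in\mathcal B\}$, which contains $\mathcal B$. We maintain provisional biases $p_1,\ldots,p_k$, one for each bit requested so far. Each is a bias of the gateway that holds the bit. Write $p_I=\prod_{j\in I}p_j$. By the *moments* we mean the numbers
$$\mathbf E_\mu[hp_I],\qquad h\in\mathcal H,\quad I\subseteq\{1,\ldots,k\},\quad\mu\in\mathcal M.$$
At step $n$ we serve request $n$, and then refine every provisional bias once, one after another.

*Serving a request.* For a single bit, append $b$ to the list. For a pair, append the functions $g,g'$ given by Lemma 2, with $\mathcal G$ the set of all current products $hp_I$.

*Refining a bias.* Let $p_j$ be held by $u$, and put $w=(1-p_j^2)/2$. Apply Lemma 2 with $u'=u$ and with $\mathcal G$ consisting of

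1. $whp_I$, for all $h\in\mathcal H$ and all $I$ not containing $j$;
2. $wp$, for the present value and all former values $p$ of $p_j$;
3. $w^2$.

Put $q=(g+g')/2$ and replace $p_j$ by $p_j+qw$. This is again a $u$-bias, because $|q|\le1$ and $|p_j|+w\le1$.

By item 1, no moment changes. By item 2, the increment $qw$ is orthogonal in $L^2(\mathbf P_0)$ to the value being refined and to all former values. By item 3 and the inequality $q^2\ge gg'$,
$$\mathbf E_0[(qw)^2]\ge\tfrac18\mathbf E_0[w^2].\tag{6}$$

*Passing to the limit.* Let $p^{(0)},p^{(1)},\ldots$ be the successive values of $p_j$. Their increments are mutually orthogonal and orthogonal to $p^{(0)}$. Since $|p^{(r)}|\le1$, the squared norms of the increments sum to at most $1$. Thus $p^{(r)}$ converges in $L^2(\mathbf P_0)$ to a function $B_j$ of $X_{S(u)}$.

By (6), $\mathbf E_0[(1-(p^{(r)})^2)^2]\to0$. Hence $B_j^2=1$ almost surely, and we choose a Borel version with values in $\{\pm1\}$.

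Every $\mathbf P_\mu$ is absolutely continuous with respect to $\mathbf P_0$, so the convergence also holds in $\mathbf P_\mu$-probability. By bounded convergence, $\mathbf E_\mu[h\prod_{j\in I}B_j]$ equals the moment $\mathbf E_\mu[hp_I]$ at any time when that moment is defined.

Both sides of (4) and (5) are expressed by such moments, since $h$ and $bh$ belong to $\mathcal H$. The corresponding identities hold when the request is served, so they hold for the limits. ∎

*Proof of Theorem 3.* Add two auxiliary Gaussian sources, each joined only to $d$, by a protected edge. They are not included in $Z$. They serve as auxiliary randomness of the destination, and are fixed at the end as explained in Section IV.

Now $d$ is a gateway, and still no vulnerable edge leaves a lone node. We apply Lemmas 1–3 in this enlarged network. Its version of $C_W$, denoted $C_W^+$, consists of $C_W$ and the two new sources.

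Flood the source signals along the protected edges, so that every gateway $u$ knows $X_{S(u)}$. Let the parties be the gateways. Declare two of them keyed if they have a source in common.

**Claim 2.** *Every source belongs to $S(u)$ for some gateway $u$. Moreover, for $W\subseteq\tilde E$ and every gateway $u$, we have $S(u)\subseteq C_W^+$ if $u\in U_W$, and $S(u)\cap C_W^+=\emptyset$ otherwise.*

Consider any path from a lone node to a node that is not lone. By hypothesis, its edges are protected up to its first non-lone node. That node is therefore a gateway. Applying this to a path from a source to $d$ proves the first assertion.

Since $S(u)\subseteq S_W(u)$, each $S(u)$ is contained in $C_W^+$ or disjoint from it. Gateways $u,u'$ that are adjacent in $H_W$ lie on the same side. Indeed, either they share a source, or $S(u)\cup S(u')\subseteq S_W(v)$ for some $v$. As $S(d)\subseteq C_W^+$, the set $C'=\bigcup_{u\in U_W}S(u)$ is contained in $C_W^+$.

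Any gateway whose sources meet $C'$ lies in $U_W$. It therefore remains to prove $C_W^+\subseteq C'$. The set $S_W(d)$ meets $C'$. By the minimality of $C_W^+$, it suffices to show that $S_W(v)\subseteq C'$ whenever $S_W(v)$ meets $C'$.

Let $s\in S_W(v)\cap C'$ and $t\in S_W(v)$. If $v$ is lone, replace it by a gateway reached from it through protected edges. We may thus assume that $v$ is not lone. Take paths avoiding $W$ from $s$ and from $t$ to $v$, and let $u$ and $u'$ be their first non-lone nodes. These are gateways with $s\in S(u)$ and $t\in S(u')$. Then $u\in U_W$, and $u'$ is equal or adjacent to $u$ in $H_W$. Hence $t\in C'$, which proves the claim.

*The scheme.* Let $\mathcal B$ consist of $0$, $1$ and the functions
$$\cos x_s,\quad\sin x_s,\quad\cos(\sqrt2x_s),\quad\sin(\sqrt2x_s)$$
for each original source $s$. For each such $s$, fix a gateway $u(s)$ with $s\in S(u(s))$. Assign infinitely many rounds to each nonconstant $b\in\mathcal B$.

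In a round assigned to a function $b$ of $x_s$, the sender is $u(s)$. The round first requests the message bit $M_n$ at $u(s)$, with bias $b$. It then requests the coins, with bias $0$, and the key pairs that Lemma 1 needs. Realize all the requests by Lemma 3, and run the protocol of Lemma 1 in each round. Vulnerable edges carry only the bits of these protocols.

*Recovery.* Fix a nonconstant $b\in\mathcal B$. All its rounds use the same number $k$ of key pairs. Put $c=8^{-k}$, and let $R_n$ be the bit that $d$ obtains in such a round.

Apply (5) to the key pairs of round $n$, from last to first, and then apply (4). This gives
$$\mathbf E_0[R_nhT]=c\,\mathbf E_0[bhT]$$
for every $h\in\mathcal B$ and every product $T$ of bits from earlier rounds. Take $(h,T)=(b,1)$, and then $(h,T)=(1,R_{n'})$ with $n'<n$. It follows that the variables $R_n-c\,b(X)$, over the rounds assigned to $b$, are pairwise orthogonal.

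These variables are bounded by $2$, so the average of the first $\ell^2$ of them has mean square at most $4/\ell^2$. This bound is summable, so the averages tend to zero almost surely. Hence $d$ recovers $b(X)$.

The destination thus knows $e^{\mathrm iX_s}$ and $e^{\mathrm i\sqrt2X_s}$ for every $s$. The map $x\mapsto(e^{\mathrm ix},e^{\mathrm i\sqrt2x})$ is continuous and injective, so it has a Borel inverse on its range. Therefore $d$ recovers every $X_s$, and hence $Z$.

*Leakage.* Fix $W\subseteq\tilde E$ and write $C=C_W$. If $C=\emptyset$, Theorem 1 already gives the claimed equality. So assume $C\ne\emptyset$.

Products of bits span all functions of finitely many bits. Thus (4) and (5), with $h=1$, show that under every $\mathbf P_\mu$ with $\mu\in\mathcal M$, the list $K_n$ has the ideal distribution and is independent of $M_n$ together with all earlier rounds. By Lemma 1(b), the summaries $\Phi_1,\Phi_2,\ldots$ are independent, and their laws do not depend on $\mu$.

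For $\theta\in\mathbb R$, let $\mu$ equal $\theta$ on $C_W^+$ and $0$ elsewhere. By Claim 2, $\mu\in\mathcal M$. The same claim shows that $\Phi$ is a function of $X_{C_W^+}$, and that the bits held outside $U_W$ are functions of $X_{\bar C}$.

Fix a value $x_{\bar C}$, and let $Y=Y_W(X_C,x_{\bar C})$ be the resulting wiretapped signal. It does not involve the auxiliary sources. It is also a function of $\Phi$, so its law does not depend on $\theta$. The likelihood ratio of $X_C$ under the shift is $e^{\theta Z_C}/\mathbf E_0[e^{\theta Z_C}]$. Hence, for all bounded Borel $\varphi$ and all real $\theta$,
$$\mathbf E_0[\varphi(Y)e^{\theta Z_C}]=\mathbf E_0[\varphi(Y)]\,\mathbf E_0[e^{\theta Z_C}].$$
Uniqueness of the Laplace transform gives $Y\perp Z_C$.

This holds for every $x_{\bar C}$, and $X_{\bar C}$ is independent of $X_C$. So $I(Y_W;Z_C\mid X_{\bar C})=0$. Now (2) and Theorem 1 give $I(Y_W;Z)=L(W)$. ∎

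If the scheme is stopped after finitely many rounds, each vulnerable edge carries finitely many bits, and secrecy against the admissible subsets of $\tilde E$ is still perfect. By martingale convergence, the mean squared error of the best estimate of $Z$ at the destination tends to zero as the number of rounds grows.

We can now characterize perfect secrecy on a larger class of networks. Call a vulnerable edge *silent* if its tail is not reachable from any gateway, where a gateway counts as reaching itself. The *reduced network* is obtained by deleting the silent edges, and then deleting all nodes that can no longer reach $d$.

**Theorem 4 (Arbitrary wiretap families).** *Suppose that no vulnerable edge leaves a lone node that is reachable from a gateway. Then a scheme secret against $\mathcal W$ exists if and only if the reduced network contains every source and each $W\in\mathcal W$, restricted to the reduced network, is admissible there.*

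*Proof.* Consider a secret scheme. We show by induction in topological order that if $v$ is not reachable from a gateway, then its observations are almost surely a function of $X_{S(v)}$, and its vulnerable outgoing signals are almost surely constant.

No in-neighbor of $v$ is reachable from a gateway. So the vulnerable inputs of $v$ are constant, and its protected inputs are functions of $X_{S(v)}$. Now $|S(v)|\le1$, and every vulnerable signal is independent of $Z$. Hence (1) completes the induction.

We may therefore replace the signals on the silent edges by constants. The deleted nodes then have no influence on the remaining ones. No source is deleted, since the output would otherwise be independent of that source. We obtain a secret scheme on the reduced network, and Theorem 1 gives admissibility.

Conversely, the reduction does not change $S(v)$ for any remaining node $v$. By hypothesis, no vulnerable edge of the reduced network leaves a lone node. Apply Theorem 3 to that network, and send constants on the deleted edges. ∎

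The hypothesis of Theorem 4 holds for every *two-tier sensor network*. By this we mean that the sources send only to access points, over protected edges, that the access points have no other inputs, and that all remaining edges are vulnerable. The rest of the topology and the wiretap family are arbitrary.

The following example shows that the criterion can fail without the hypothesis. Take sources $1,2,3$ and protected edges $(1,u)$, $(2,u)$, $(u,d)$ and $(3,v)$. Add an edge $e_0=(u,v)$ and two parallel edges $e_1,e_2$ from $v$ to $d$. Let
$$\mathcal W=\{\{e_0,e_1\},\{e_0,e_2\}\}.$$
No edge is silent, and both sets are admissible.

Suppose that a secret scheme exists. The signal $Y_{e_0}$ is a function of $(X_1,X_2)$ and is independent of $Z$. The computation preceding (1) shows that it is independent of $X_1+X_2$. So conditioning on $Y_{e_0}$ does not change the law of $(X_1+X_2,X_3)$.

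Given $Y_{e_0}$, each of $Y_{e_1},Y_{e_2}$ is a function of $X_3$ that is independent of $Z$, and hence is constant as in (1). The destination then learns nothing about $X_3$, a contradiction. Finding the exact condition for networks with such lone nodes remains open.

## Appendix

### A. Proof of the Converse in Theorem 1

Write $C=C_W$ and $\bar C=S\setminus C$, and fix a topological order. By induction, the observations of a node $v$ are a function of $X_{S_W(v)}$ and of the signals on those edges of $W$ whose tails precede $v$.

List the wiretapped signals in the order of their tails. Each $S_W(v)$ lies in $C$ or in $\bar C$. Hence each signal in the list is a function of the earlier signals and of just one of $X_C$ and $X_{\bar C}$.

If $A$ and $A'$ are conditionally independent given $Y$, they remain so given $(Y,f(A,Y))$, for any Borel function $f$. Applying this along the list shows that $X_C$ and $X_{\bar C}$ are conditionally independent given $Y_W$.

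Since $S_W(d)\subseteq C$, the output $Z$ is almost surely a function of $(X_C,Y_W)$. The same is then true of $Z_{\bar C}=Z-Z_C$. But $Z_{\bar C}$ is also a function of $X_{\bar C}$. Given $Y_W$, it is therefore independent of itself, and so it is almost surely a function of $Y_W$. We conclude that
$$I(Y_W;Z)\ge I(Z_{\bar C};Z)=\frac12\log\frac m{|C|},$$
where the right-hand side is infinite if $C=\emptyset$. ∎

## References

[1] N. Cai and R. W. Yeung, "Secure network coding on a wiretap network," *IEEE Trans. Inf. Theory*, vol. 57, no. 1, 2011.

[2] T. Cui, T. Ho, and J. Kliewer, "On secure network coding with nonuniform or restricted wiretap sets," *IEEE Trans. Inf. Theory*, vol. 59, no. 1, 2013.

[3] X. Guang, Y. Bai, and R. W. Yeung, "Secure network function computation for linear functions, Part I: Source security," arXiv:2207.06757, 2022.

[4] Y. Bai, X. Guang, and R. W. Yeung, "Secure network function computation for linear functions, Part II: Target-function security," arXiv:2504.17514, 2025.

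[5] M. Xu, Q. Chen, and G. Ge, "Network function computation with vector linear target function and security function," arXiv:2602.07316, 2026.

[6] Q. Zhou and F.-W. Fu, "Secure network function computation for general target and security functions," arXiv:2604.01051, 2026.

[7] S. Li and C. T. Li, "Arithmetic network coding for secret sum computation," arXiv:2201.03032, 2022.

[8] M. Franklin and M. Yung, "Secure hypergraphs: Privacy from partial broadcast," in *Proc. ACM STOC*, 1995.

[9] K. Jain, "Security based on network topology against the wiretapping attack," *IEEE Wireless Commun.*, vol. 11, no. 1, 2004.

[10] J. Renault, L. Renou, and T. Tomala, "Secure message transmission on directed networks," *Games Econ. Behav.*, vol. 85, pp. 1–18, 2014.

[11] Y. Ando, E. Chen, G. Kato, T. Tsurumaru, D. Zhang, and D. Zvada, "Key relay and secure network coding: One-shot equivalence and separation on undirected networks," arXiv:2611.16776, 2026.

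[12] M. Ito, A. Saito, and T. Nishizeki, "Secret sharing scheme realizing general access structure," in *Proc. IEEE Globecom*, 1987.

[13] D. Basu, "The family of ancillary statistics," *Sankhyā*, vol. 21, 1959.

[14] A. Dvoretzky, A. Wald, and J. Wolfowitz, "Elimination of randomization in certain statistical decision procedures and zero-sum two-person games," *Ann. Math. Statist.*, vol. 22, no. 1, 1951.

[15] Yu. V. Linnik, *Statistical Problems with Nuisance Parameters*. American Mathematical Society, 1968.

[16] J. Lindenstrauss, "A short proof of Liapounoff's convexity theorem," *J. Math. Mech.*, vol. 15, 1966.

[17] H. Tyagi, P. Narayan, and P. Gupta, "When is a function securely computable?" *IEEE Trans. Inf. Theory*, vol. 57, no. 10, 2011.

[18] M. Goldenbaum, H. Boche, and H. V. Poor, "On secure computation over the binary modulo-2 adder multiple-access wiretap channel," arXiv:1603.07227, 2016.
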